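# A Functional Limit Theorem for the Eigenvectors of Large Dimensional Sample Covariance Matrices with Dependent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v_1,\dots,v_s$ be i.i.d. copies of a random vector $v\in\mathbb R^n$ with $Evv^T=I$, where $n/s\to y\in(0,\infty)$, and let $M_n=s^{-1}\sum v_jv_j^T$. The coordinates of $v$ may be dependent. We assume that the squares of its centered quadratic forms of unit Frobenius norm are uniformly integrable. Let $X_n$ be Silverstein's partial sum process of the squared projections of a nonrandom unit vector $x$ on the eigenvectors of $M_n$. We prove that $X_n$ converges weakly in $D[0,1]$ to an explicit Gaussian process whenever
$$E(x^Tv)^4-3\quad\text{and}\quad n^{-1/2}\operatorname{Cov}((x^Tv)^2,|v|^2)$$
converge. It converges to Brownian bridge if and only if both tend to zero. The second quantity produces a drift, which can occur even when all one-dimensional marginals of $v$ are asymptotically normal. The assumption holds for i.i.d. standardized coordinates with a finite fourth moment and for all isotropic log-concave distributions.

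*Key words and phrases:* sample covariance matrices, eigenvectors, dependent coordinates, Brownian bridge, weak convergence.

## 1. Introduction

For each $n$ let $v=v^{(n)}$ be a random vector in $\mathbb R^n$ with
$$Evv^T=I.\tag{1.1}$$
Writing $\|\cdot\|_F$ for the Frobenius norm, we assume that the family
$$\{(v^TAv-\operatorname{tr}A)^2:\ n\ge1,\ A\in\mathbb R^{n\times n},\ \|A\|_F\le1\}\quad\text{is uniformly integrable.}\tag{1.2}$$
Let $v_1,\dots,v_s$ be independent copies of $v$, where $y_n=n/s\to y\in(0,\infty)$, and put $M=M_n=s^{-1}\sum_jv_jv_j^T$. Let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues and $o_1,\dots,o_n$ corresponding orthonormal eigenvectors, the basis of each eigenspace being chosen uniformly at random. For a nonrandom unit vector $x=x_n$ define
$$X_n(t)=\sqrt{\frac n2}\sum_{i\le[nt]}\Big((o_i^Tx)^2-\frac1n\Big),\qquad 0\le t\le1 .$$
When $v$ is Gaussian the eigenvector matrix is Haar distributed, and $X_n$ converges weakly to Brownian bridge $W^0$ for every choice of $x_n$. Silverstein [14] calls this conclusion *property III* and asks whether it holds for other distributions. For i.i.d. coordinates with fourth moment 3 and conditions on all higher moments, he proves the consequence of III that
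$$Z_n(f)=\sqrt{n/2}\,\big(x^Tf(M)x-n^{-1}\operatorname{tr}f(M)\big)$$
is asymptotically normal for polynomial and analytic $f$.

Later work has mostly kept the independence of the coordinates. The moment conditions were reduced to four moments in [15]. Population covariances and general fourth moments were treated in [1, 13], and Yang [21] allowed test functions with Hölder continuous derivative under $8+\varepsilon$ moments. Yin and Zhou [22] obtained such a theorem for elliptical vectors and analytic $f$. Convergence of the process itself was proved in [16, 17] for symmetric i.i.d. coordinates and vectors with entries $\pm n^{-1/2}$. Bao, Pan and Zhou [2] proved it for Wigner matrices with subexponential entries matching four Gaussian moments and $\|x\|_\infty\to0$.

For general dependent coordinates, the closest results are the anisotropic local laws of Fan, Ma, Paquette and Wang [7] and of Ma and Misiakiewicz [12]; see also [23]. These bound $x^T(M-z)^{-1}x$ up to factors $n^\varepsilon$, assuming that quadratic forms concentrate with overwhelming probability. Here we determine the limit of the process $X_n$ under (1.2), which involves only four moments of $v$.

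The limit is expressed through the Marčenko–Pastur law $F_y$. It has mass $(1-1/y)_+$ at zero and density
$$(2\pi y\lambda)^{-1}\sqrt{(\lambda-(1-\sqrt y)^2)((1+\sqrt y)^2-\lambda)}$$
between $(1-\sqrt y)^2$ and $(1+\sqrt y)^2$. Write $\langle f,g\rangle=\int fg\,dF_y$. The orthonormal polynomials of $F_y$ are
$$P_0=1,\qquad P_1=\frac{\lambda-1}{\sqrt y},\qquad \sqrt y\,P_{k+1}=(\lambda-1-y)P_k-\sqrt y\,P_{k-1}\quad(k\ge1).\tag{1.3}$$
Put $\phi_k(t)=\int_0^tP_k(F_y^{-1}(u))\,du$. For $\kappa\ge-2$ and $\theta\in\mathbb R$ let
$$W(t)=W^0(t)+\big(\sqrt{1+\kappa/2}-1\big)\phi_1(t)\int_0^1\phi_1'\,dW^0+\frac\theta{\sqrt2}\,\phi_2(t).\tag{1.4}$$
The variables $Z(f)=\int_0^1f(F_y^{-1}(t))\,dW(t)$, $f\in L^2(F_y)$, are jointly normal, with
$$EZ(f)=\frac\theta{\sqrt2}\langle f,P_2\rangle,\qquad \operatorname{Cov}(Z(f),Z(g))=\langle f,g\rangle-\langle f,1\rangle\langle g,1\rangle+\frac\kappa2\langle f,P_1\rangle\langle g,P_1\rangle .$$
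The distribution of $v$ enters only through
$$\kappa_n=E(x^Tv)^4-3,\qquad\theta_n=n^{-1/2}\operatorname{Cov}\big((x^Tv)^2,|v|^2\big),$$
both of which are bounded by (1.2). In Section 2 we identify the limit on smooth functions.

**Theorem 1.** *Assume (1.1), (1.2), $\kappa_n\to\kappa$ and $\theta_n\to\theta$. For real $f_1,\dots,f_k\in C^\infty(\mathbb R)$, the vector $(Z_n(f_i))_{i\le k}$ converges in distribution to $(Z(f_i))_{i\le k}$.*

Sections 3 and 4 contain the proof of the main result.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $y\in(0,\infty)$, $X_n$ converges weakly to $W$ in $D[0,1]$.*

The process $W$ is a Brownian bridge only if $\kappa=\theta=0$. Passing to subsequences therefore gives the following.

**Corollary.** *Assume (1.1) and (1.2). Then $X_n$ converges weakly to $W^0$ if and only if $\kappa_n\to0$ and $\theta_n\to0$. Property III holds if and only if*
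$$\sup_{|x|=1}|E(x^Tv)^4-3|\to0\qquad\text{and}\qquad\big\|E\,(|v|^2-n)vv^T\big\|=o(\sqrt n).\tag{1.5}$$

We give three examples, writing $v(i)$ and $x(i)$ for coordinates.

(a) For i.i.d. standardized coordinates with a fixed law, (1.2) is equivalent to $Ev(1)^4<\infty$. To see sufficiency, split each coordinate into a bounded centered part and a part of small $L^4$ norm. The centered form in the bounded parts is bounded in $L^4$, and the remainder is small in $L^2$. Here $\theta_n\to0$ and $\kappa_n=(Ev(1)^4-3)\sum x(i)^4$. Thus the limit theorems of [14], and property III in their setting, are special cases.

(b) Let $v$ be isotropic and log-concave, for instance uniform on an isotropic convex body. Letwin [10, Theorem 1.2] proves $\operatorname{Var}(v^TAv)\le8\|A\|_F^2$. Quadratic polynomials in $v$ have $L^4$ norm at most an absolute constant times their $L^2$ norm [5]. Hence (1.2) holds. If the law of $v$ is also invariant under sign changes of the coordinates, put $S=\sum x(i)^2v(i)^2$. Then
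$$\kappa_n=3\operatorname{Var}S-2\sum x(i)^4Ev(i)^4,\qquad \theta_n=n^{-1/2}\operatorname{Cov}(S,|v|^2),$$
so $X_n$ converges to $W^0$ whenever $\|x\|_\infty\to0$.

(c) The second condition in (1.5) does not follow from the first. Let $g$ be standard normal in $\mathbb R^n$. Choose $\psi$ with $|\psi|\le1$, $E\psi(g(1))=0$ and $\theta=Eg(1)^2\psi(g(1))\ne0$, and set
$$v(1)=g(1),\qquad v(i)=\big(1+n^{-1/2}\psi(g(1))\big)^{1/2}g(i)\quad(i\ge2).$$
Then (1.1) holds. So does (1.2), because $v^TAv-g^TAg$ has $L^4$ norm $O(\|A\|_F)$. For every unit $x$ the $L^4$ norm of $x^T(v-g)$ is $O(n^{-1/2})$, so all marginals are asymptotically normal and $\kappa_n\to0$. Yet for $x=e_1$ the limit of $X_n$ is $W^0+\theta\phi_2/\sqrt2$.

Theorem 1 is proved through a differential equation for the characteristic function, a method used for eigenvalue statistics in [11]. Theorem 2 passes from the spectral variable to $t$ as in [16], and obtains tightness from resolvent estimates as in [2]. The main estimate is Lemma 3.2. We add the sample vectors one at a time while moving the spectral parameter along a characteristic. Such flows are an established route to local laws (see [18] and the references there), and a stopped martingale argument for dependent coordinates appears in [23]. The additional point here is to follow the resolvent also in the directions of all sample vectors not yet added. This bounds the martingale jumps and removes the need for higher moments.

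We do not obtain a rate of convergence, and we do not claim that (1.2) is necessary.

## 2. Proof of Theorem 1

The letters $C,c$ denote positive constants independent of $n$, and $\|\cdot\|_p$ is the $L^p$ norm. By (1.2), for complex $A$,
$$\|v^TAv-\operatorname{tr}A\|_2\le C\|A\|_F,\qquad E|Av|^4\le C\|A\|_F^4,\tag{2.1}$$
$$\sup_n\sup_{\|A\|_F\le1}P(|v^TAv-\operatorname{tr}A|>t)=o(t^{-2})\quad\text{as }t\to\infty.\tag{2.2}$$
Let $\mu_n=\sum(o_i^Tx)^2\delta_{\lambda_i}$ and $\nu_n=n^{-1}\sum\delta_{\lambda_i}$. We shall prove that for real $f\in C^\infty(\mathbb R)$
$$\sqrt n\int f\,d(\mu_n-F_{y_n})\xrightarrow{\mathscr D}\sqrt2\,Z(f),\qquad\sqrt n\int f\,d(\nu_n-F_{y_n})\xrightarrow{\text{i.p.}}0.\tag{2.3}$$
The theorem then follows by linearity.

For $\eta=\operatorname{Im}z>0$ let $g_z(\lambda)=(\lambda-z)^{-1}$, $m=\int g_z\,dF_{y_n}$, $b=(1+y_nm)^{-1}$ and $q=mb$. The Marčenko–Pastur equation gives
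$$m=\frac1{b-z},\qquad y_nzm^2+(z+y_n-1)m+1=0,\qquad y_nq+\frac1q=1+y_n-z.\tag{2.4}$$
Put $r_j=v_j/\sqrt s$, $G=(M-z)^{-1}$, $G_j=(M-r_jr_j^T-z)^{-1}$, and
$$\beta_j=\frac1{1+r_j^TG_jr_j},\qquad\hat\beta_j=\frac1{1+s^{-1}\operatorname{tr}G_j},\qquad\gamma_j=r_j^TG_jr_j-s^{-1}\operatorname{tr}G_j .$$
We use the standard facts $|\beta_j|,|\hat\beta_j|\le|z|/\eta$, $|\beta_j||G_jr_j|^2\le1/\eta$, and
$$\beta_j-\hat\beta_j=-\beta_j\hat\beta_j\gamma_j,\qquad G_j-G=\beta_jG_jr_jr_j^TG_j,\qquad I+zG=\sum_j\beta_jr_jr_j^TG_j.\tag{2.5}$$

Let $a=1+s^{-1}\operatorname{tr}G$ and $a_0=1/b$. The trace of the last identity gives $s^{-1}\sum\beta_j=b-z(a-a_0)$. Averaging $1=\beta_j(a+\gamma_j+s^{-1}\operatorname{tr}(G_j-G))$ over $j$, we obtain
$$(a-a_0)(za-b)=s^{-1}\sum_j\beta_j\big(\gamma_j+s^{-1}\operatorname{tr}(G_j-G)\big).\tag{2.6}$$
For a nonrandom complex matrix $B$ put $\zeta_j=r_j^TG_jBr_j-s^{-1}\operatorname{tr}G_jB$. The same identity gives
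$$-\frac1m\operatorname{tr}B(G-m)=\sum_j\beta_j\zeta_j+\frac1s\sum_j\beta_j\operatorname{tr}B(G_j-G)-z(a-a_0)\operatorname{tr}BG.\tag{2.7}$$

We write $O_*(c_n)$ for a quantity of $L^2$ norm at most $C\eta^{-k}c_n$, with $k$ absolute, uniformly for $z$ in bounded sets.

**Lemma 2.1.** *We have $n^{-1}\operatorname{tr}G-m=O_*(n^{-1})$ and $\operatorname{tr}B(G-m)=O_*(n^{-1/2}\|B\|_F)$.*

*Proof.* By (2.1), $\gamma_j=O_*(n^{-1/2})$ and $\zeta_j=O_*(n^{-1}\|B\|_F)$. Since $|\operatorname{tr}G_jBG_j|\le\eta^{-2}\sqrt n\|B\|_F$, (2.5) yields
$$\operatorname{tr}B(G_j-G)=\hat\beta_js^{-1}\operatorname{tr}G_jBG_j+O_*(n^{-1}\|B\|_F)=O_*(n^{-1/2}\|B\|_F).$$
The term containing $\hat\beta_j$ does not depend on $v_j$. The Efron–Stein inequality therefore gives $\operatorname{tr}B(G-EG)=O_*(n^{-1/2}\|B\|_F)$. In particular $a-Ea=O_*(n^{-1})$.

Next, $E\beta_j\gamma_j=-E\beta_j\hat\beta_j\gamma_j^2=O_*(n^{-1})$. Taking expectations in (2.6) gives $(Ea-a_0)(zEa-b)=O_*(n^{-1})$. As $\operatorname{Im}(za-b)\ge\eta$, the first assertion follows.

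Finally, $E\beta_j\zeta_j=-E\beta_j\hat\beta_j\gamma_j\zeta_j=O_*(n^{-3/2}\|B\|_F)$. Taking expectations in (2.7) proves the second assertion. ∎

Define
$$Q(A,B)=E(v^TAv-\operatorname{tr}A)(v^TBv-\operatorname{tr}B),$$
$$K(w_1,w_2,w_3,w_4)=Q(w_1w_2^T,w_3w_4^T)-(w_1^Tw_3)(w_2^Tw_4)-(w_1^Tw_4)(w_2^Tw_3).$$
When the arguments are random, these forms are evaluated with the arguments held fixed. The form $K$ is symmetric in all four arguments, and $K(x,x,x,x)=\kappa_n$. By (2.1),
$$|Q(A,B)|\le C\|A\|_F\|B\|_F,\qquad\|K(w_1,w_2,\cdot,\cdot)\|_F\le C|w_1||w_2|.\tag{2.8}$$

**Lemma 2.2.** *Fix nonreal $z,z'$, and let $u=G(z)x$, $u'=G(z')x$ and $m'=m(z')$. Then, in $L^1$,*
$$n^{-1/2}Q(ux^T,G)-m^2\theta_n\to0,\qquad K(x,u,u',u')-mm'^2\kappa_n\to0 .$$
*The same holds with $G_1$ in place of $G$.*

*Proof.* Write $Q(e_ix^T,A)=\operatorname{tr}B_iA$, where $\|B_i\|_F\le C$. Then
$$|Q(ux^T,G-m)|\le|u|\Big(\sum_i|\operatorname{tr}B_i(G-m)|^2\Big)^{1/2},$$
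which is bounded in $L^2$ by Lemma 2.1. Also $Q(ux^T,I)=w^Tu$ for a nonrandom $w$ with $|w|\le C\sqrt n$ and $w^Tx=\sqrt n\theta_n$. By Lemma 2.1, $w^Tu-mw^Tx$ is bounded in $L^2$. This proves the first limit.

For the second, we show that the vector $\chi=K(x,\cdot,u',u')$ concentrates in norm. With $G_j$ and $\beta_j$ evaluated at $z'$, write $u'=u_j'-t_jw_j$, where
$$u_j'=G_jx,\qquad t_j=r_j^Tu_j',\qquad w_j=\beta_jG_jr_j,\qquad |w_j|\le C.$$
Then
$$\chi-K(x,\cdot,u_j',u_j')=-2t_j\beta_jN_jG_jr_j+t_j^2K(x,\cdot,w_j,w_j),$$
where $N_j=K(x,u_j',\cdot,\cdot)$ is independent of $v_j$ and has bounded Frobenius norm. By (2.1) and (2.8), the right side has mean square $O(n^{-2})$. The Efron–Stein inequality gives $E|\chi-E\chi|^2\le C/n$.

Applying Lemma 2.1 to $u^TE\chi$, we obtain, with errors in $L^2$,
$$K(x,u,u',u')=u^T\chi=m\,x^T\chi+o(1)=m\,u'^TNu'+o(1),\qquad N=K(x,x,\cdot,\cdot).$$
Applied to the rows of $N$, Lemma 2.1 gives $E|N(u'-m'x)|^2\le C/n$. Hence $u'^TNu'=m'^2\kappa_n+o(1)$.

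The last assertion follows from (2.8), since $\|G-G_1\|_F\le C$ and $E|(G-G_1)x|^2\le C/n$. ∎

We first prove (2.3) for a real function of the form $f=\sum_lc_lg_{z_l}$ with $z_l$ nonreal. Let $Y(z)=\sqrt n(x^TGx-m)$ and $T=\sum c_lY(z_l)$, and let $T_1$ be $T$ with $G_1$ in place of $G$. A subscript $l$ will indicate evaluation at $z_l$. Put $u=G_1(z)x$ and $\beta=\beta_1$. Taking $B=xx^T$ in (2.7) and using exchangeability,
$$-m^{-1}E\big[Y(z)e^{itT}\big]=\sqrt n\,E\big[\beta\,\sigma\,e^{itT}\big]+o(1),\qquad\sigma=(v_1^Tu)(v_1^Tx)-x^Tu.\tag{2.9}$$
By (1.2), $|\sigma|^2$ is uniformly integrable. Multiplying $\sigma$ by a bounded variable that tends to zero in probability therefore gives a variable that tends to zero in $L^2$. We apply this to $\beta\hat\beta_1-b^2$, to $\beta\beta_l-bb_l$, and to $\min(1,|T-T_1|)$.

Split $e^{itT}=e^{itT_1}+(e^{itT}-e^{itT_1})$. Since $\sigma$ has conditional mean zero given $v_2,\dots,v_s$, the first part contributes to the right side of (2.9)
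$$-\sqrt n\,E[\beta\hat\beta_1\gamma_1\sigma e^{itT_1}]=-y_nb^2E\big[n^{-1/2}Q(ux^T,G_1)e^{itT_1}\big]+o(1).$$
For the second part, note that $\sqrt n(T-T_1)=-y_n\sum c_l\beta_l(v_1^Tu_l)^2$ is bounded in $L^2$, and that
$$e^{itT}-e^{itT_1}=e^{itT_1}\{it(T-T_1)+O(|T-T_1|\min(1,|T-T_1|))\}.$$
Its contribution is thus
$$-ity_n\sum_lc_lbb_l\,E\big[\{2(u^Tu_l)(x^Tu_l)+K(x,u,u_l,u_l)\}e^{itT_1}\big]+o(1).$$

By Lemma 2.1, $\mu_n\to F_y$ weakly in probability, so $u^Tu_l\to\langle g_z,g_{z_l}\rangle$. From here until the end of this computation, $m$ and $q$ denote their limits. Lemma 2.2 gives
$$E[Y(z)e^{itT}]=\Big\{\theta ymq^2+it\sum_lc_l\,yqq_l\big(2\langle g_z,g_{z_l}\rangle+\kappa mm_l\big)\Big\}Ee^{itT}+o(1).\tag{2.10}$$

To identify the coefficients, we claim that
$$\langle g_z,P_k\rangle=m(-\sqrt y\,q)^k .$$
For $k=0,1$ this follows directly from (2.4). By (1.3) and the last equation in (2.4), both sides obey the same recurrence for $k\ge1$. Parseval's identity now gives
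$$yqq_l\langle g_z,g_{z_l}\rangle=\langle g_z,g_{z_l}\rangle-mm_l .$$
Consequently $\varphi_n(t)=Ee^{itT}$ satisfies
$$\varphi_n'(t)=\big(i\sqrt2\,EZ(f)-2t\operatorname{Var}Z(f)\big)\varphi_n(t)+o(1).$$
The error is locally bounded in $t$, because $E|T|\le C$. Integration proves the first limit in (2.3). The second follows from Lemma 2.1.

For $f\in C_c^\infty(\mathbb R)$ use the Helffer–Sjöstrand formula [6],
$$f=\pi^{-1}\int\bar\partial\tilde f(z)\,g_z\,d^2z,$$
where $\tilde f$ has compact support and $\bar\partial\tilde f$ vanishes to arbitrarily high order on $\mathbb R$. By Lemma 2.1, the strip $|\operatorname{Im}z|\le\varepsilon$ contributes $O(\varepsilon)$ in $L^2$ to both statistics in (2.3). Off the strip, Cauchy's estimate bounds the $z$-derivatives in $L^2$, so the integral is approximated by Riemann sums uniformly in $n$. These sums also approximate $f$ uniformly. This proves (2.3) for $f\in C_c^\infty$.

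Finally, we use the following consequence of the main theorem of Tikhomirov [20]. For $N\ge2n$ independent copies of a centered isotropic vector whose marginals have bounded fourth moments,
$$\Big\|N^{-1}\sum_{j\le N}v_jv_j^T\Big\|\le C\big(1+N^{-1}\max_j|v_j|^2\big)$$
with probability at least $1-1/n$. We may center $v$ by an independent random sign and enlarge the sample to $N=s+2n$. By (2.2), $\max_j|v_j|^2\le2n$ with probability tending to one. Hence $\|M\|\le C$ with probability tending to one, and the restriction on the support of $f$ can be dropped. ∎

## 3. Proof of Theorem 2

Let $\lambda_\pm=(1\pm\sqrt{y_n})^2$ and $I_n=[\lambda_-,\lambda_+]$. For $\lambda\ge0$ put
$$H_n(\lambda)=\sqrt n(\mu_n-F_{y_n})([0,\lambda]),\qquad J_n(\lambda)=\sqrt n(\nu_n-F_{y_n})([0,\lambda]).$$
We shall show that, for uniform convergence on $[0,\infty)$,
$$H_n\xrightarrow{\mathscr D}\sqrt2\,W\circ F_y,\qquad J_n\xrightarrow{\text{i.p.}}0,\tag{3.1}$$
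and then change variables. The first lemma separates the kernel of $M$ from the rest of the spectrum. Its proof uses the barrier method of [3, 19].

**Lemma 3.1.** *If $y>1$, then $\lim_{\tau\downarrow0}\limsup_nP(M\text{ has an eigenvalue in }(0,\tau])=0$.*

*Proof.* Put $\delta=(y-1)/3$ and $L=4/\delta$. For $0<\ell<\delta/4$ let $\ell_k=\ell(1+L/s)^{-k}$. Let $\Gamma_k$ be the Gram matrix of $r_1,\dots,r_k$, and put $\varphi_k=\operatorname{tr}(\Gamma_k-\ell_k)^{-1}$, with $\varphi_0=0$.

Suppose $\Gamma_{k-1}>\ell_{k-1}$. Let $\sigma_i$ and $w_i$ be the nonzero eigenvalues and corresponding unit eigenvectors of $\sum_{j<k}r_jr_j^T$. Let $\Pi$ project on its kernel, and put $\alpha_i=(\sigma_i-\ell_k)^{-1}$. The Schur complement of the leading block in $\Gamma_k-\ell_k$ is
$$\omega_k=r_k^T\Pi r_k-\ell_k-\ell_k\sum\alpha_i(w_i^Tr_k)^2 .$$
If $\omega_k>0$, then $\Gamma_k>\ell_k$ and
$$\varphi_k=\sum\alpha_i+\omega_k^{-1}\Big(1+\sum(\alpha_i+\ell_k\alpha_i^2)(w_i^Tr_k)^2\Big).$$
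Moreover $\sum\alpha_i\le\varphi_{k-1}-(L\ell_k/s)\sum\alpha_i^2$.

Let $\mathcal A_k$ be the event that $\omega_j\ge\delta/2$ for all $j\le k$, and put $\psi_k=(s+\varphi_k)1_{\mathcal A_k}$. The preceding formulas give
$$E(\psi_k\mid r_1,\dots,r_{k-1})\le\Big(1+\frac L{2s}\Big)\psi_{k-1}-\frac{L\ell_k}{2s}1_{\mathcal A_{k-1}}\sum\alpha_i^2 .$$
By the maximal inequality for nonnegative supermartingales, and by summation,
$$P\Big(\max_k\psi_k>\frac{\delta s}{8\ell}\Big)\le C\ell,\qquad\sum_k\ell_kE\Big[1_{\mathcal A_{k-1}}\sum\alpha_i^2\Big]\le Cs^2,\tag{3.2}$$
with $C$ independent of $\ell$.

Suppose that $\mathcal A_{k-1}$ holds and $\psi_{k-1}\le\delta s/(8\ell)$. Then $\mathcal A_k$ can fail only in one of two ways.

- We have $r_k^T\Pi r_k<\delta$. Since $\operatorname{tr}\Pi\ge2\delta s$ for large $n$, this has probability $o(1/n)$ by (2.2).
- The variable $\ell_k\sum\alpha_i(w_i^Tr_k)^2$ exceeds its conditional mean by $\delta/8$. By (2.1), this has conditional probability at most $C\ell_k^2s^{-2}\sum\alpha_i^2$.

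Hence (3.2) gives $P(\mathcal A_s^c)\le C\ell+o(1)$. On $\mathcal A_s$, all nonzero eigenvalues of $M$ exceed $\ell e^{-L}$. ∎

There is a sequence $\varepsilon_n\to0$ such that the event
$$\Omega_n=\Big\{\max_{i,j}|r_i^Tr_j-y_n\delta_{ij}|\le\varepsilon_n,\quad\max_i|r_i^Tx|\le n^{-1/4}\Big\}$$
has probability tending to one. To see this, apply (2.2) to $A=xx^T$, to $A=I/\sqrt n$, and, conditionally on $v_j$ with $|v_j|^2\le2n$, to $A=v_jv_j^T/|v_j|^2$. For fixed $\varepsilon>0$, the last choice gives $P(|v_i^Tv_j|>\varepsilon n\mid v_j)=o(n^{-2})$ for $i\ne j$. A union bound finishes the argument.

For $z=\lambda+i\eta$ with $\eta>0$, put
$$h=\eta|m|,\qquad\rho=\operatorname{Im}m/|m| .$$

**Lemma 3.2.** *Fix $C_0,c_0>0$ and $p\ge2$. There is a constant $C$ such that, for all large $n$ and all $z$ with $|z|\le C_0$, $h\ge n^{-0.51}$ and $\rho\ge c_0\sqrt h$,*
$$\big\|1_{\Omega_n}(x^TGx-m)\big\|_p+\big\|1_{\Omega_n}(n^{-1}\operatorname{tr}G-m)\big\|_p\le C\,\frac{h^{1/4}}{\sqrt n\,\eta}.$$

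The proof is deferred to Section 4.

**Corollary 3.1.** *For $\lambda\in I_n$, define $\eta_*(\lambda)$ by $\eta_*|\lambda+i\eta_*|^{-1/2}=n^{-1/2}/\log n$. Let $\mathcal D=\{\lambda+i\eta:\lambda\in I_n,\ \eta_*(\lambda)\le\eta\le1\}$. Then*
$$\Xi_n=\sup_{z\in\mathcal D}\sqrt n\,\eta^{15/16}\big(|x^TGx-m|+|n^{-1}\operatorname{tr}G-m|\big)$$
*is bounded in probability.*

*Proof.* Suppose $\operatorname{dist}(\lambda,I_n)\le\eta\le2$. Then $|z|\ge\lambda_-/2$. Since $(1-y_n)^2=\lambda_-\lambda_+$, the quadratic equation for $z^{1/2}m$ obtained from (2.4) has bounded coefficients. Its leading coefficient is $y_n$ and its constant term is 1. Thus
$$c|z|^{-1/2}\le|m|\le C|z|^{-1/2}.\tag{3.3}$$
The density of $F_{y_n}$ is at least $c\sqrt\eta/|z|$ on an interval of length $c\eta$ within distance $2\eta$ of $\lambda$. It follows that $\rho\ge c\sqrt{\eta/|z|}\ge c\sqrt h$. Also $h\le C\sqrt\eta$.

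Let $\mathcal D'$ be the union of the discs of radius $\eta/2$ about the points of $\mathcal D$. For large $n$, Lemma 3.2 applies throughout $\mathcal D'$. If $D(z)$ is either difference in the definition of $\Xi_n$, it gives $\|1_{\Omega_n}\sqrt n\,\eta D\|_{32}\le C\eta^{1/8}$. As $|D|^{32}$ is subharmonic,
$$E\,1_{\Omega_n}\sup_{\mathcal D}\big(\sqrt n\,\eta^{15/16}|D|\big)^{32}\le C\int_{\mathcal D'}\eta^{-2}\,E\,1_{\Omega_n}\big(\sqrt n\,\eta^{15/16}|D|\big)^{32}\,d^2z\le C.\qquad∎$$

We now prove (3.1), beginning on $I_n$. Put
$$f_{\lambda,\eta}(t)=\frac12+\frac1\pi\arctan\frac{\lambda-t}\eta,\qquad H_n^\eta(\lambda)=\sqrt n\int f_{\lambda,\eta}\,d(\mu_n-F_{y_n}).$$
Then $\partial_\eta f_{\lambda,\eta}=\pi^{-1}\operatorname{Re}g_z$ and $\partial_\lambda f_{\lambda,\eta}=\pi^{-1}\operatorname{Im}g_z$. Expanding the arctangent at infinity gives Pleijel's inequality,
$$\big|1_{\{t\le\lambda\}}-f_{\lambda,\eta}(t)+\pi^{-1}\eta\operatorname{Re}g_z(t)\big|\le C\eta\operatorname{Im}g_z(t).$$
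Integrate this at $\eta=\eta_*$ against $\mu_n$ and against $F_{y_n}$. By (3.3),
$$|H_n(\lambda)-H_n^{\eta_*}(\lambda)|\le C/\log n+C\,\Xi_n\eta_*^{1/16},\qquad\lambda\in I_n .$$
Since $\eta_*\le Cn^{-1/2}$, integration in $\eta$ shows that, for fixed $\eta\in(0,1]$ and large $n$,
$$\sup_{I_n}|H_n-H_n^\eta|\le C\,\Xi_n\eta^{1/16}+C/\log n,\qquad\sup_{I_n}|\partial_\lambda H_n^\eta|\le\Xi_n\eta^{-15/16}.\tag{3.4}$$
Thus $H_n$ is asymptotically equicontinuous in probability on $I_n$.

Let $\lambda^{(n)}\in I_n$ tend to $\lambda$. By Lemma 2.1, $H_n^\eta(\lambda^{(n)})-H_n^\eta(\lambda)\to0$ in probability. The point $\lambda$ is not an atom of $F_y$, so $f_{\lambda,\eta}\to1_{[0,\lambda]}$ in $L^2(F_y)$ as $\eta\downarrow0$. From (2.3) and (3.4) we obtain
$$H_n(\lambda^{(n)})\xrightarrow{\mathscr D}\sqrt2\,Z(1_{[0,\lambda]})=\sqrt2\,W(F_y(\lambda)).\tag{3.5}$$
This holds jointly for finitely many points, and jointly with the statistics in (2.3). The same argument gives $\sup_{I_n}|J_n|\to0$ in probability.

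It remains to show that $H_n$ and $J_n$ are asymptotically constant on each side of $I_n$. For $\lambda\ge\lambda_+$, $H_n(\lambda)$ lies between $H_n(\lambda_+)$ and 0, and $H_n(\lambda_+)\to0$ in probability by (3.5). The same holds for $J_n$.

On the left, we may consider separately subsequences with $n\le s$ and with $n>s$. If $n\le s$, both functions lie between 0 and their values at $\lambda_-$, which tend to zero. If $n>s$, then $J_n(0)\ge0$ because $\operatorname{rank}M\le s$. Hence $0\le J_n\le J_n(\lambda_-)$ on $[0,\lambda_-]$. For $H_n$ we need
$$H_n(\lambda_-)-H_n(0)=\sqrt n\,\mu_n((0,\lambda_-])\xrightarrow{\text{i.p.}}0.\tag{3.6}$$

*Case I: $y>1$.* Fix a small $\tau>0$. Take a smooth $f\ge0$ which vanishes near zero and equals 1 on $[\tau,\infty)$. Then
$$0\le\sqrt n\,\mu_n((\tau,\lambda_-])\le\sqrt n\int f\,d(\mu_n-F_{y_n})+H_n(\lambda_-).$$
By (3.5), the right side converges in distribution to $\sqrt2\,Z(1)=0$. Lemma 3.1 now gives (3.6).

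*Case II: $y=1$.* Here $H_n(\lambda_-)\to0$, so it suffices to show $H_n(0)\ge-o_P(1)$. Let $d=n-s$. If $d\le2n^{0.49}$, use $H_n(0)\ge-d/\sqrt n$. Otherwise take $z=i\eta$ and let $\eta\downarrow0$ with $n$ fixed. Then
$$h\to d/n,\qquad \rho\to1,\qquad -z\sqrt n(x^TGx-m)\to H_n(0).$$
Lemma 3.2 and Fatou's lemma give $\|1_{\Omega_n}H_n(0)\|_2\le C(d/n)^{1/4}\to0$.

This proves (3.6), and hence (3.1).

We now return to $X_n$. Let $k_0=\dim\ker M$ and $t_0=F_y(0)$, so that $k_0/n\to t_0$ in probability. By (3.1), the masses of $\mu_n$ and $\nu_n$ at positive points are uniformly $o_P(n^{-1/2})$. Therefore, uniformly for $k\ge\max(k_0,1)$,
$$X_n(k/n)=H_n(\lambda_k)/\sqrt2+o_P(1),\qquad F_y(\lambda_k)=k/n+o_P(1).\tag{3.7}$$
Together with (3.1), this gives convergence to $W$ on the part of $[0,1]$ where $[nt]\ge k_0$.

For $1\le k\le k_0$, the choice of basis in the kernel gives
$$X_n(k/n)=\frac k{k_0}X_n(k_0/n)+\mu_n(\{0\})\sqrt{\frac n{k_0}}\cdot\sqrt{\frac{k_0}2}\sum_{i\le k}\Big(U_i^2-\frac1{k_0}\Big),$$
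where, given $M$, $U$ is uniform on the unit sphere of $\mathbb R^{k_0}$. By Donsker's theorem [4], the last factor, as a function of $k/k_0$, is bounded in probability uniformly in $k_0$. It converges to a Brownian bridge as $k_0\to\infty$.

If $t_0=0$, then $\mu_n(\{0\})=k_0/n+o_P(n^{-1/2})$, and the whole expression tends to zero uniformly. If $t_0>0$, its limit is
$$\frac t{t_0}W(t_0)+\sqrt{t_0}\,\widetilde W^0(t/t_0),\qquad0\le t\le t_0,$$
with $\widetilde W^0$ a Brownian bridge independent of $W|_{[t_0,1]}$. This is the conditional law of $W$ on $[0,t_0]$. Indeed, $W^0$ has this decomposition, $\phi_1$ and $\phi_2$ are linear on $[0,t_0]$, and the integral in (1.4) depends only on $W^0|_{[t_0,1]}$. Theorem 2 follows. ∎

## 4. Proof of Lemma 3.2

Fix $z$ as in the lemma. All estimates below are uniform in $z$. By (2.4), $c\le|q|\le C$. Put $\Psi=n^{-1/2}h^{-3/4}$. Since $h\le1$, the hypotheses give
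$$n^{-1/2}\le\Psi\le n^{-0.11},\qquad(nh\rho)^{-1}\le C\Psi^2.\tag{4.1}$$

For $0\le k\le s$ let
$$z_k=z-(1-k/s)b,\qquad h_k=|m|\operatorname{Im}z_k .$$
Then $z_0=-1/m$ and $z_s=z$. The numbers $h_k$ decrease from $h_0=\rho\le1$ to $h_s=h$ in equal steps $\Delta=y_n|q|^2\rho/s$, and $\Delta=o(h)$. Comparison with an integral gives, for $\alpha>1$,
$$\sum_{j\le k}\Delta\,h_j^{-\alpha}\le\Big(\frac1{\alpha-1}+o(1)\Big)h_k^{1-\alpha}.\tag{4.2}$$

With $S_k=\sum_{j\le k}r_jr_j^T$, define
$$R_k=m^{-1}(S_k-z_k)^{-1},\qquad A_k=m^{-1}(S_{k-1}-z_k)^{-1}.$$
Thus $R_0=I$ and $R_s=G/m$, and $A_k$ is independent of $r_k$. Both matrices have norm at most $1/h_k$. If $A$ is either of them and $w$ is real, then
$$|Aw|^2=\frac{\operatorname{Im}(m\,w^TAw)}{|m|h_k},\qquad\|A\|_F^2\le\frac{s}{h_k}\big(y_n\rho+|s^{-1}\operatorname{tr}A-y_n|\big).\tag{4.3}$$

When considering step $k$, we write $A=A_k$, $r=r_k$ and
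$$\beta=(1/m+r^TAr)^{-1}=(1/q+r^TAr-y_n)^{-1}.$$
We have $A-R_{k-1}=(q/s)R_{k-1}A$ and $R_k=A-\beta Arr^TA$. Consequently
$$R_k-R_{k-1}=-\Big(\beta Arr^TA-\frac qsA^2\Big)-\frac{q^2}{s^2}R_{k-1}A^2.\tag{4.4}$$

Put $\Theta_k=n^{-1}h_k^{-6/5}\log^2n$. Since $\rho^{1/2}h_k^{7/10}\ge ch^{19/20}\ge cn^{-0.485}$, for large $n$ we have
$$\Theta_k\le(\rho/(nh_k))^{1/2},\qquad\Theta_k/\rho\le C\Psi.\tag{4.5}$$
Let $\varepsilon>0$ be a small constant, to be chosen depending on $p$. We say that *time $k$ is good* if
$$|s^{-1}\operatorname{tr}(R_k-I)|\le\Theta_k\tag{4.6}$$
and, for all $i,j>k$,
$$|r_i^T(R_k-I)r_j|\le\varepsilon,\qquad|r_i^T(R_k-I)x|\le\Psi^{1/2},\qquad|x^T(R_k-I)x|\le1.\tag{4.7}$$
Time 0 is good. We shall show that on $\Omega_n$, outside an event of very small probability, goodness passes from each time to the next.

Suppose that $\Omega_n$ holds and time $k-1$ is good. Let $w,w'\in\{x,r_k,\dots,r_s\}$. By (4.3), $|R_{k-1}w|^2\le C/h_k$. Since $\|qA/s\|=o(1)$, we also have $|Aw|\le2|R_{k-1}w|$. Hence both $w^T(A-R_{k-1})w'$ and $s^{-1}\operatorname{tr}(A-R_{k-1})$ are $O((nh_k)^{-1})$. For large $n$ it follows that
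$$|s^{-1}\operatorname{tr}A-y_n|\le\Theta_k+C(nh_k)^{-1}\le2\Theta_k,\qquad|Aw|^2\le C_1/h_k,\tag{4.8}$$
$$|r^TAr-y_n|\le2\varepsilon,\qquad|r^TAw|\le\tau(w)\quad\text{for }w\in\{x,r_{k+1},\dots,r_s\}.\tag{4.9}$$
Here $\tau(r_i)=2\varepsilon$ and $\tau(x)=3\Psi^{1/2}$, and $C_1$ does not depend on $\varepsilon\le1$. By (4.3) and (4.5), the trace bound in (4.8) by itself implies
$$\|A\|_F^2\le(1+o(1))\,n\rho/h_k.\tag{4.10}$$

We use Freedman's inequality [8] in the following form. If a real martingale $N_k$ starts at zero, has increments bounded by $J$, and has total conditional variance at most $V$, then
$$P\Big(\max_k|N_k|\ge t\Big)\le2\Big(\frac{eV}{Jt}\Big)^{t/J}.\tag{4.11}$$
For complex martingales we apply it to the real and imaginary parts. The martingales below are defined by cutoffs that do not involve $\Omega_n$, so no independence is lost.

*The trace.* Let $E_{k-1}$ denote conditional expectation given $r_1,\dots,r_{k-1}$. Put
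$$U=r^TA^2r,\qquad \bar U=s^{-1}\operatorname{tr}A^2,\qquad \gamma=r^TAr-s^{-1}\operatorname{tr}A,\qquad \hat\beta=(1/m+s^{-1}\operatorname{tr}A)^{-1}.$$
Define $d_k=s^{-1}(\beta U-\hat\beta\bar U)$ when $|s^{-1}\operatorname{tr}A-y_n|\le2\Theta_k$, and $d_k=0$ otherwise. On the former event $\hat\beta=q+o(1)$.

By (4.3), $|\beta U|$ and $|\hat\beta\bar U|$ are always at most $1/h_k$. Moreover,
$$\beta U-\hat\beta\bar U=\hat\beta(U-\bar U)-\hat\beta\gamma\,\beta U,$$
and the conditional mean of this is $-\hat\beta E_{k-1}[\gamma(\beta U-\hat\beta\bar U)]$. Thus (2.1) and (4.10) give
$$|d_k|\le\frac C{nh_k},\qquad E_{k-1}|d_k|^2\le\frac{C\rho}{(nh_k)^3},\qquad|E_{k-1}d_k|\le\frac{C\rho}{(nh_k)^2}.$$
By (4.2), up to time $k$ the conditional variances sum to at most $C(nh_k)^{-2}$, and the conditional means to at most $C(nh_k)^{-1}$. Apply (4.11) for each $k$. Except on an event of probability smaller than any power of $1/n$,
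$$\Big|\sum_{j\le k}d_j\Big|\le\frac{\log n}{nh_k}\qquad\text{for all }k.\tag{4.12}$$

If $\Omega_n$ holds and time $k-1$ is good, then (4.4) gives
$$s^{-1}\operatorname{tr}(R_k-R_{k-1})=-d_k+s^{-1}q\hat\beta\,\bar U\,(s^{-1}\operatorname{tr}A-y_n)+O\big(\rho(nh_k)^{-2}\big).$$
By (4.8) and (4.10), the middle term has modulus at most $(1+o(1))\Delta\,\Theta_k/h_k$. Now sum over the steps, using (4.2) with $\alpha=11/5$. If $\Omega_n$ and (4.12) hold and all times before $k$ are good, then
$$|s^{-1}\operatorname{tr}(R_k-I)|\le\Big(\frac56+o(1)\Big)\Theta_k+\frac{C\log n}{nh_k}\le\Theta_k .$$
This is (4.6).

*The bilinear forms.* Fix $w,w'\in\{x,r_1,\dots,r_s\}$, possibly equal. Consider only steps $k$ smaller than the indices of any sample vectors in this pair. Let $E_{k-1}$ now denote conditioning on $w,w',r_1,\dots,r_{k-1}$. The vector $r_k$ is independent of these variables.

Let $\mathcal P_k$ be the event that $|s^{-1}\operatorname{tr}A-y_n|\le2\Theta_k$ and $|Aw|^2,|Aw'|^2\le C_1/h_k$. It is determined by the conditioning variables. Let $\mathcal N_k$ be the event that (4.9) holds for $w$ and $w'$. For small $\varepsilon$ we have $|\beta|\le2|q|$ on $\mathcal N_k$. Define
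$$d_k=1_{\mathcal P_k}\Big(1_{\mathcal N_k}\beta\,(r^TAw)(r^TAw')-\frac qs\,w^TA^2w'\Big).$$
The martingale $N_k=\sum_{j\le k}(d_j-E_{j-1}d_j)$ has increments bounded by
$$J=C_2\,\tau(w)\tau(w'),$$
with $C_2$ independent of $\varepsilon$. By (2.1), (4.1) and (4.2), its total conditional variance is at most
$$C\sum_k(nh_k)^{-2}\le C(nh\rho)^{-1}\le C\Psi^2.\tag{4.13}$$

To estimate the conditional means, work on $\mathcal P_k$. From (2.1), (4.5) and (4.10),
$$E_{k-1}|r^TAr-y_n|^2\le\frac{C\rho}{nh_k},\qquad E_{k-1}|r^TAw|^4\le\frac C{(nh_k)^2},$$
and likewise for $w'$. Both thresholds $\tau(w),\tau(w')$ exceed $\Psi^{1/2}$ for large $n$. Markov's inequality and the identity $\beta-q=-\beta q(r^TAr-y_n)$ therefore give
$$E_{k-1}|1_{\mathcal N_k}\beta-q|^2\le C_\varepsilon\Big(\frac\rho{nh_k}+\frac1{(nh_k)^2\Psi^2}\Big).$$
Since $E_{k-1}(r^TAw)(r^TAw')=s^{-1}w^TA^2w'$, the Cauchy–Schwarz inequality and (4.2) yield
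$$\sum_k|E_{k-1}d_k|\le C_\varepsilon\sum_k\Big(\frac{\rho^{1/2}}{(nh_k)^{3/2}}+\frac1{(nh_k)^2\Psi}\Big)\le C_\varepsilon\Psi.\tag{4.14}$$

Suppose that $\Omega_n$ holds and all times before $k$ are good. By (4.8) and (4.9), all the cutoffs through step $k$ equal one. The last term of (4.4) contributes at most $C\sum_j(nh_j)^{-2}\le C\Psi^2$. Hence
$$|w^T(R_k-I)w'|\le|N_k|+C_\varepsilon\Psi.\tag{4.15}$$

We apply (4.11), with the variance bound (4.13), to the three kinds of pairs. The constant $c$ in the exponents does not depend on $\varepsilon$.

*Case I: two sample vectors.* Here $J=4C_2\varepsilon^2$, so
$$P(\max_k|N_k|>\varepsilon/2)\le4(C_\varepsilon\Psi^2)^{c/\varepsilon}.$$

*Case II: one sample vector and $x$.* Here $J=6C_2\varepsilon\Psi^{1/2}$, so
$$P(\max_k|N_k|>\Psi^{1/2}/2)\le4(C_\varepsilon\Psi)^{c/\varepsilon}.$$

*Case III: $w=w'=x$.* Here $J=9C_2\Psi$, so for $t>0$
$$P(\max_k|N_k|>t\Psi)\le4(C/t)^{ct}.$$
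Thus $\|\max_k|N_k|\|_p\le C\Psi$, and $P(\max_k|N_k|>1/2)$ is smaller than any power of $1/n$.

There are at most $(s+1)^2$ pairs, and $\Psi\le n^{-0.11}$. We can therefore fix $\varepsilon$ so small that the exceptional events in these three cases, together with the failure of (4.12), have total probability at most $n^{-2p}$ for large $n$. Call their union $\mathcal E$.

On $\Omega_n\setminus\mathcal E$, (4.15) gives (4.7) at time $k$ whenever all earlier times are good, and we have already obtained (4.6). By induction, every time is good. At $k=s$, we conclude from (4.5), (4.6), (4.15) and Case III that
$$\big\|1_{\Omega_n\setminus\mathcal E}\,(x^TR_sx-1)\big\|_p+\big\|1_{\Omega_n\setminus\mathcal E}\,(n^{-1}\operatorname{tr}R_s-1)\big\|_p\le C\Psi .$$
On $\mathcal E$ both differences are at most $2/h$, which adds at most $Cn^{-2}/h\le C\Psi$ to these norms. Finally, $G=mR_s$ and $|m|\Psi=h^{1/4}/(\sqrt n\,\eta)$. This proves the lemma. ∎
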